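\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\HH{\mathbb{H}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\uo{\underline{\omega}}
\def\oo{\overline{\omega}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Conditions for Posterior Consistency of a Non-parametric Survival Model under a Gaussian Process Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the posterior is consistent in the survival model whose hazard is a random multiple of the sigmoid of a stationary Gaussian process on $\R^+$. Fern\'andez and Teh (2016) proved consistency over rectangles for uncensored lifetimes with a finite mean. We obtain consistency in total variation under weaker assumptions, allowing right censoring, and we find the exact moment condition. For a Gamma prior on the multiplier and a class of kernels containing the usual ones, almost sure consistency holds if and only if the observed time $Z$ satisfies $\E[Z\log K(Z)/K(Z)]<\infty$, where $K$ is the integrated covariance. Hence a finite mean is necessary for short-memory kernels, while long-memory kernels give consistency even in cases where every Kullback--Leibler neighbourhood of the truth has prior probability zero. If the multiplier is known, any positive moment suffices.
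\end{abstract}

\section{Introduction}
Let $T\geq0$ be a lifetime and let $X\in[0,1]^d$ be a covariate recorded with it. The law of $T$ given $X=x$ is determined by its hazard $\lambda_x$. In \cite[Fern\'andez, Rivera and Teh (2016)]{FRT}, the hazard receives the prior
\[
\lambda_x(t)=\Omega\,\sigma\Big(\eta_0(t)+\sum_{j=1}^dx_j\eta_j(t)\Big),
\]
where $\sigma$ is the sigmoid, the $\eta_j$ are stationary Gaussian processes with kernels $\kappa_j$, and $\Omega$ is a random multiplier, which has a Gamma law in their implementation. The main theorem of \cite[Fern\'andez and Teh (2016)]{FT} says that the posterior is almost surely consistent for the largest discrepancy over rectangles of $\R^+\times[0,1]^d$. It assumes a modulus of continuity for the kernels, a weighted support condition on the truth, and $\E T<\infty$.

The aim of this paper is to bring that theorem to a sharp form. We replace rectangles by all measurable sets and allow right censoring. We remove the modulus of continuity and, for the usual kernels, the support condition. Our main result concerns the moment. For a Gamma multiplier and uncensored data it gives the following necessary and sufficient conditions.
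\begin{center}
\begin{tabular}{l|l}
Kernels (satisfying (K) of Section 4.4) & Consistency holds if and only if\\ \hline
integrable, e.g.\ squared exponential or Mat\'ern & $\E T<\infty$\\
$\kappa_0(t)\asymp 1/t$ & $\E[T\log\log (3+T)/\log (3+T)]<\infty$\\
$\kappa_0(t)\asymp t^{-\gamma}$ with $0<\gamma<1$ & $\E[T^\gamma\log(1+T)]<\infty$
\end{tabular}
\end{center}
When the condition fails, the posterior of $\Omega$ collapses to zero along a subsequence, and the survival function is estimated wrongly at every positive time.

Several other works treat the asymptotics of priors on hazards. On the half-line, \cite[De Blasi, Peccati and Pr\"unster (2009)]{DPP} prove weak consistency for mixture hazards under conditions that include a finite mean, and \cite[Payne, Guha and Mallick (2022)]{PGM} prove consistency for a tree partition model with latent Gaussian processes. On a bounded window much finer results are known: see \cite[Castillo and van der Pas (2021)]{CP} for rates and limit laws, and \cite[Kirichenko and van Zanten (2015)]{KZ} for the sigmoid Gaussian prior on a Poisson intensity. These works rest on the prior mass of Kullback--Leibler neighbourhoods, as does the general theory of \cite[Schwartz (1965)]{Sch} and \cite[Barron, Schervish and Wasserman (1999)]{BSW}. For the present model, \cite{FT} is the closest result we know, and we know of no earlier necessary condition.

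A very long lifetime forces the Gaussian process to stay low over a very long interval, which links our problem to persistence. The function $t\log K(t)/K(t)$ in our criterion appears in \cite[Dembo and Mukherjee (2017)]{DM} as the order of minus the log-persistence probability under non-summable correlations. The associated entropic repulsion is studied in \cite[Feldheim, Feldheim and Muirhead (2026)]{FFM}. We do not use these results, but our estimates have a similar potential-theoretic character.

Our method is to move the part of the likelihood that concerns survival beyond time $\sqrt n$ into the prior. This factor can be far smaller than $e^{-n}$, so it has to be cancelled between the numerator and denominator of the posterior. We compare the resulting tilted prior with the original one through the drift of \cite[F\"ollmer (1985)]{Fol}, in the form described by \cite[Lehec (2013)]{Leh}. We also use the Gaussian sieve of \cite[van der Vaart and van Zanten (2008)]{VZrates}, upper brackets as in \cite{BSW}, and the idea in \cite{FT} of weighting the process so that it vanishes at infinity.

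The paper is organized as follows. Section 2 describes the model, and Section 3 explains why Schwartz's approach stops at the first moment. Section 4 introduces the metric, the tilted processes and the assumptions. Section 5 states the theorems and reduces them to lemmas. Section 6 is a discussion, and the remaining proofs are in the Appendix.

\section{Model}
Let $d\geq0$. For $x\in[0,1]^d$ put $x_0=1$, and for $\eta=(\eta_0,\ldots,\eta_d)\in C(\R^+)^{d+1}$ put $Y_x(t;\eta)=\sum_{j=0}^dx_j\eta_j(t)$. We omit the argument $\eta$ when it is clear. The parameter is $\theta=(\Omega,\eta)$, with $\Omega>0$, and
\[
\lambda_x(t,\theta)=\Omega\,\sigma(Y_x(t)),\qquad \Lambda_x(t,\theta)=\int_0^t\lambda_x(s,\theta)\,ds,\qquad \sigma(y)=\frac1{1+e^{-y}}.
\]
The prior is $\Pi=\nu\otimes\Gamma$. Under $\Gamma$, the $\eta_j$ are independent centred stationary Gaussian processes with continuous paths and covariances $\kappa_j$, where $\kappa_j(0)>0$.

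Individuals are independent. The $i$-th has a covariate $X_i$ and a censoring time $U_i\in(0,\infty]$, whose joint law $Q_i$ does not depend on $\theta$. Given these, the lifetime $T_i$ has hazard $\lambda_{X_i}(\cdot,\theta)$. We observe $X_i$, $Z_i=T_i\wedge U_i$ and $\Delta_i=\one\{T_i<U_i\}$. In the \emph{random design} all the $Q_i$ are equal. Point masses $Q_i$ give the \emph{non-random design}, and $U_i=\infty$ gives uncensored data. The posterior is
\[
\Pi_n(d\theta)\propto L_n(\theta)\,\Pi(d\theta),\qquad L_n=\prod_{i\leq n}p_i,\qquad p_i(\theta)=\lambda_{X_i}(Z_i,\theta)^{\Delta_i}e^{-\Lambda_{X_i}(Z_i,\theta)}.
\]

\section{Posterior Consistency}
The data are generated by a parameter $\theta^*=(\Omega^*,\eta^*)$, to which $\Prob$ and $\E$ refer. Throughout we assume that $\Omega^*$ lies in the support of $\nu$, that every $Z_i$ is almost surely finite, and that $\inf_i\Prob(\Delta_i=1)>0$. The word \emph{eventually} means ``almost surely, for all large $n$''.

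The posterior is \emph{consistent} for a loss $D_n(\theta)$ if $\Pi_n(D_n>\epsilon)\to0$ almost surely for every $\epsilon>0$. It is \emph{exponentially consistent} if for every $\epsilon>0$ there is $c>0$ such that $\Pi_n(D_n>\epsilon)\leq e^{-cn}$ eventually. Schwartz's theorem derives consistency from the existence of tests and the prior positivity of Kullback--Leibler neighbourhoods. The second requirement cannot be met beyond the first moment.

\begin{remark}\label{rem:KL}
In the random design, suppose that $\E Z_1=\infty$ and that the kernels tend to zero. Then $KL(\theta^*,\theta)=\infty$ for $\Pi$-almost every $\theta$.

Indeed, $\eta$ is ergodic and $\lambda_x(t,\theta)\geq\Omega\sigma(-\sum_j|\eta_j(t)|)$. So for almost every $\theta$, the cumulative hazard grows linearly, uniformly in $x$, and $\E_\theta e^{cZ_1}<\infty$ for some $c>0$. The claim follows from the entropy inequality $c\,\E Z_1\leq KL(\theta^*,\theta)+\log\E_\theta e^{cZ_1}$.
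\end{remark}

\section{Framework}
\subsection{Notation}
We write $|\cdot|$ for the $\ell^1$ norm on $\R^{d+1}$, and $\|\eta\|_\tau=\sup_{t\leq\tau}|\eta(t)|$. The letter $C$ denotes deterministic constants that depend only on the prior, the truth and the design. Let $N(t)=\#\{i\leq n:Z_i>t\}$. The likelihood of individual $i$ after additional censoring at time $\tau$ is
\[
p_i^\tau(\theta)=\lambda_{X_i}(Z_i,\theta)^{\Delta_i\one\{Z_i\leq\tau\}}e^{-\Lambda_{X_i}(Z_i\wedge\tau,\theta)}.
\]
Let $\bar Z$ be a variable in $[0,\infty]$ with $\Prob(\bar Z>t)=\sup_i\Prob(Z_i>t)$. In the random design it has the law of $Z_1$. The $Z_i$ can be coupled below independent copies of $\bar Z$, so for non-decreasing $g\geq0$,
\begin{equation}\label{eq:slln}
\limsup_n\frac1n\sum_{i\leq n}g(Z_i)\leq\E g(\bar Z)\qquad\text{a.s.}
\end{equation}

\subsection{Metric for Survival Analysis}
Let $P_{i,\theta}$ be the law of $(X_i,U_i,Z_i)$ under $\theta$. Our loss is
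\[
D_n(\theta)=\frac1n\sum_{i\leq n}\|P_{i,\theta}-P_{i,\theta^*}\|_1,
\]
where $\|\cdot\|_1$ is the total variation norm, that is, the $L^1$ distance between densities. For uncensored data the losses of \cite{FT}, in both designs, are
\[
d_n(\theta)=\sup_{B}\Big|\frac1n\sum_{i\leq n}(P_{i,\theta}-P_{i,\theta^*})\big((Z_i,X_i)\in B\big)\Big|,
\]
with $B$ ranging over rectangles. Clearly $d_n\leq D_n$. Unlike $d_n$, the loss $D_n$ controls the conditional densities, and errors at different covariate values cannot cancel in it.

\subsection{Tilted Gaussian Processes}
Let $\HH=\prod_j\HH_j$ be the reproducing kernel Hilbert space of $\Gamma$, with unit ball $\mathbb{B}$. We use $\langle\cdot,\cdot\rangle$ for its inner product and also for the Paley--Wiener integral. The element $k^{x,t}=(x_j\kappa_j(\cdot-t))_j$ satisfies $\langle k^{x,t},\eta\rangle=Y_x(t;\eta)$. We need the following standard facts \cite{Bog,VZrkhs}, in which $h\in\HH$.
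\begin{itemize}
\item[(G1)] For $F\geq0$, $\int F\,d\Gamma=\int F(\eta+h)\exp(-\langle h,\eta\rangle-\frac12\|h\|_\HH^2)\,d\Gamma$. If $F$ and its directional derivative $\partial_hF$ are bounded, then $\int\langle h,\eta\rangle F\,d\Gamma=\int\partial_hF\,d\Gamma$.
\item[(G2)] A centred Gaussian measure on a separable Banach space charges every centred ball, and its support is the closure of its reproducing kernel Hilbert space.
\item[(G3)] For a closed symmetric set $B$, $\Gamma(B+h)\geq e^{-\|h\|_\HH^2/2}\,\Gamma(B)$ and $\Gamma(B+M\mathbb{B})\geq\Phi(\Phi^{-1}(\Gamma(B))+M)$, where $\Phi$ is the normal distribution function.
\end{itemize}

Given a threshold $R\in[1,\infty]$, let $J=\{i\leq n:Z_i>R\}$ and define
\[
A(\eta)=\sum_{i\in J}\int_R^{Z_i}\sigma(Y_{X_i}(t))\,dt,\qquad G(\omega)=\int e^{-\omega A}\,d\Gamma,\qquad d\rho_\omega=\frac{e^{-\omega A}}{G(\omega)}\,d\Gamma .
\]
Expectation under $\rho_\omega$, with the data held fixed, is denoted by $E_\omega$. Introduce the measures and potentials
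\[
\mu_i(dt)=\omega\sigma'(Y_{X_i}(t))\one_{[R,Z_i]}(t)\,dt,\qquad \mu=\sum_{i\in J}\mu_i,\qquad b_j=\kappa_j*\sum_{i\in J}X_{ij}\mu_i ,
\]
all of which depend on $\eta$. Then $b=(b_0,\ldots,b_d)$ is bounded in $\HH$ uniformly in $\eta$, and it is the gradient of $\omega A$:
\begin{equation}\label{eq:grad}
\omega\,\partial_hA=\langle h,b\rangle=\sum_{i\in J}\int Y_{X_i}(t;h)\,\mu_i(dt).
\end{equation}
If $R=\infty$, then $J$ is empty, $G=1$, $\rho_\omega=\Gamma$ and $b=0$.

\subsection{Assumptions}
Each result will say which of the following conditions it uses.
\begin{itemize}
\item[(W)] Each $\eta_j^*$ is a limit of elements of $\HH_j$ in the norm $\sup_t|f(t)|/(1+t)$.
\item[(F)] Each $\kappa_j$ has a spectral density that is bounded away from zero on compact sets.
\item[(K)] Condition (F) holds. Each $\kappa_j$ is non-increasing on $\R^+$, convex on some half-line $[t_0,\infty)$, and $O(t^{-\gamma})$ for some $\gamma>0$. Each $\kappa_j$ is either integrable or bounded by a multiple of $\kappa_0$.
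\end{itemize}
The weight used in \cite{FT} is of order $1/(1+t)$. So by (G2), (W) is their assumption (A4), which their proof uses for $0\leq j\leq d$.

Conditions (F) and (K) do not restrict $\eta^*$. The squared exponential, Ornstein--Uhlenbeck, Mat\'ern and rational quadratic kernels are scale mixtures of Gaussian kernels, so they satisfy (F). Any choice among them satisfies (K), provided that no non-integrable $\kappa_j$ decays more slowly than $\kappa_0$. Finally, put
\[
K(t)=e+\sum_{j=0}^d\int_0^t|\kappa_j(s)|\,ds,\qquad \psi(t)=\frac{t\log K(t)}{K(t)} .
\]
Under (K) the kernels are non-negative and $K$ is concave. Hence $\psi$ is increasing, and it grows at least like a positive power of $t$.

\section{Main Result}
\textbf{Random design case}

\begin{theorem}\label{thm:main}
Consider the random design. Assume (K), and let $\nu$ be a Gamma distribution. For every true parameter $\theta^*$ the following are equivalent.
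\begin{itemize}
\item[(i)] $\E\psi(Z_1)<\infty$.
\item[(ii)] The posterior is exponentially consistent for $D_n$.
\item[(iii)] The posterior is consistent for $D_n$.
\end{itemize}
For uncensored data they are also equivalent to consistency for $d_n$.
\end{theorem}

Computing $\psi$ gives the table in the Introduction. Theorem \ref{thm:main} follows from the next two results, each of which holds more generally.

\medskip\noindent\textbf{General design case}

\begin{theorem}[Consistency]\label{thm:suff}
For any design, the posterior is exponentially consistent for $D_n$ in each of the following cases.
\begin{itemize}
\item[(a)] Either (W) or (F) holds, and $\E\bar Z<\infty$.
\item[(b)] (K) holds, $\int e^{c\omega}\nu(d\omega)<\infty$ for some $c>0$, and $\E\psi(\bar Z)<\infty$.
\item[(c)] (K) holds, $\int e^{c\omega}\nu(d\omega)<\infty$ for some $c>0$, $\nu((0,\Omega^*))=0$, and $\E\bar Z^\alpha<\infty$ for some $\alpha>0$.
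\end{itemize}
\end{theorem}

Case (a) contains both main theorems of \cite{FT}. In the non-random design they assume that $T^2$ is uniformly integrable, which gives $\Prob(\bar Z>t)=O(t^{-2})$. Cases (b) and (c) include truths of the kind described in Remark \ref{rem:KL}. Case (c) covers a known multiplier.

\begin{theorem}[Collapse]\label{thm:nec}
Suppose that each $|\kappa_j|$ is integrable or non-increasing, and that $\nu$ has a density $\omega^{\beta-1}w(\omega)$ with $\beta>0$ and $w$ non-increasing. Along any sequence of data sets with $\max_{i\leq n}\psi(Z_i)/n\to\infty$, we have $\Pi_n(\Omega>\omega)\to0$ for every $\omega>0$.
\end{theorem}

As an example, take $d=0$, no censoring, and $\Prob(T>t)=(1+t)^{-p}$. The hazard $p/(1+t)$ belongs to the model for every $\Omega^*>p$. With a Gamma multiplier, the squared exponential kernel is consistent exactly when $p>1$. The kernel $(1+t^2)^{-\gamma/2}$, $0<\gamma<1$, is consistent exactly when $p>\gamma$. If $\Omega$ is fixed at a value above $p$, both are consistent for every $p>0$.

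\subsection*{Overview of proofs}
In case (a) of Theorem \ref{thm:suff} we take $R=\infty$. In cases (b) and (c) we take $R=\sqrt n$. Put $\oo=e\Omega^*$ and
\[
L_n^*=\prod_{i\leq n,\ i\notin J}p_i(\theta^*).
\]
In all three cases $\E\bar Z^\alpha<\infty$ for some $\alpha\in(0,1]$, which we fix. By \eqref{eq:slln}, $\sum_{i\leq n}Z_i^\alpha=O(n)$ almost surely. Hence, eventually,
\begin{equation}\label{eq:data}
\sum_{i\leq n}Z_i\leq n^{2/\alpha},\qquad |J|\leq N(n^{1/4})\leq n^{1-\alpha/5},\qquad L_n^*\geq e^{-Cn}.
\end{equation}
For the last bound, note that the hazard $1/(1+t)$ has likelihood at least $\prod_i(1+Z_i)^{-2}$, which is eventually at least $e^{-Cn}$ by \eqref{eq:slln}. Its likelihood ratio against $\theta^*$ has mean at most one, so it is eventually at most $e^n$. Thus $L_n(\theta^*)\geq e^{-Cn}$, and it remains to use $p_i(\theta^*)\leq1\vee\Omega^*$ for $i\in J$.

\subsubsection*{The tilted prior}
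The first lemma writes the tilted process as the original process minus a drift which is regular at early times.

\begin{lemma}\label{lem:coupling}
There is a coupling of $\eta\sim\rho_\omega$ and $\zeta\sim\Gamma$ such that $\eta=\zeta-\bar b$, where $\bar b\in\HH$, $E_\omega\bar b=E_\omega b$, and
\begin{equation}\label{eq:PW}
E_\omega|\langle h,\eta\rangle|\leq\|h\|_\HH+E_\omega\int|h|\,d\mu\qquad(h\in\HH).
\end{equation}
Assume also (K), $R=\sqrt n\geq2t_0$ and $\omega\leq\oo$. Then $0\leq\bar b_j\leq\oo\kappa_j(0)\sum_{i\in J}Z_i$. On $[0,R/2]$ the function $\bar b_j$ is non-decreasing, convex, and Lipschitz with constant $\oo\,n\,\kappa_j(R/2)$.
\end{lemma}

The second lemma shows that the drift has only logarithmic size, and that $\psi$ controls the dependence of $G$ on the multiplier.

\begin{lemma}\label{lem:pot}
Assume (K). For all data, all $\omega\leq\oo$, $t\geq0$ and $x\in[0,1]^d$:
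\begin{itemize}
\item[(i)] $E_\omega\sigma(Y_x(t))\leq C\,E_\omega\sigma'(Y_x(t))$;
\item[(ii)] $E_\omega|b(t)|+E_\omega\mu([t,t+1])\leq C\log\big(e+\sum_{i\in J}Z_i\big)$;
\item[(iii)] $G(\omega)\leq(\oo/\omega)^{V_n}G(\oo)$, where $V_n=C\sum_{i\in J}\psi(Z_i)$.
\end{itemize}
\end{lemma}

\subsubsection*{Denominator and numerator}
The next two lemmas take the place of prior positivity and of tests. Both hold in each case of Theorem \ref{thm:suff}, and the same function $G$ occurs in both. Let $O_\delta=[e^{-\delta}\Omega^*,e^\delta\Omega^*]$.

\begin{lemma}\label{lem:den}
There is a constant $C$ such that, for every $\delta\in(0,1/4)$, eventually
\[
\int L_n(\Omega,\eta)\,\Gamma(d\eta)\geq e^{-C\delta n}L_n^*\,G(\Omega)\qquad\text{for all }\Omega\in O_\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:num}
Let $\epsilon\in(0,1)$ and $0<\uo\leq\Omega^*$, and put $\mathcal G_n=\int_{\Omega\geq\uo}G(\Omega\wedge\oo)\,d\nu$. Eventually
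\[
\int_{\{D_n>\epsilon,\ \Omega\geq\uo\}}L_n\,d\Pi\leq e^{-n\epsilon^2/200}L_n^*\,\mathcal G_n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Consider cases (a) and (b). In (a) set $V_n=0$. In (b), apply \eqref{eq:slln} to $\psi\one_{(t,\infty)}$ and let $t\to\infty$ to get $V_n=o(n)$ almost surely. Since $G$ is non-increasing and $\nu(O_\delta)>0$ for every $\delta$, Lemma \ref{lem:den} and \eqref{eq:data} give, eventually,
\begin{equation}\label{eq:evid}
\int L_n\,d\Pi\geq e^{-o(n)}L_n^*\,G(\oo)\geq e^{-C_1n}G(\oo),
\end{equation}
with $C_1$ deterministic. There is $q>0$ such that $\sum_{i\leq n}\Delta_i\geq qn\geq V_n$ eventually. For $\Omega<1$ we then have $L_n\leq\Omega^{qn}e^{-\Omega A}$. Fix $\uo<1\wedge\Omega^*$ with $\uo^{\,q}\leq e^{-C_1-1}$. By Lemma \ref{lem:pot}(iii), which is trivial in case (a),
\[
\int_{\Omega<\uo}L_n\,d\Pi\leq\uo^{\,qn}(\oo/\uo)^{V_n}G(\oo),\qquad \mathcal G_n\leq(\oo/\uo)^{V_n}G(\oo).
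\]
Dividing the first bound by \eqref{eq:evid} gives $\Pi_n(\Omega<\uo)\leq e^{-n+o(n)}$. The second bound, Lemma \ref{lem:num} and \eqref{eq:evid} give $\Pi_n(D_n>\epsilon,\Omega\geq\uo)\leq e^{-n\epsilon^2/200+o(n)}$.

In case (c) take $\uo=\Omega^*$, so that $\nu$ has no mass below $\uo$. By monotonicity of $G$,
\[
\mathcal G_n\leq\int_{O_\delta}G\,d\nu+G(e^\delta\Omega^*)\leq\Big(1+\frac1{\nu(O_\delta)}\Big)\int_{O_\delta}G\,d\nu .
\]
Lemmas \ref{lem:den} and \ref{lem:num} now give $\Pi_n(D_n>\epsilon)\leq(1+1/\nu(O_\delta))e^{C\delta n-n\epsilon^2/200}$ eventually. Take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:suff}(b), (i) implies (ii), and (ii) implies the other forms of consistency. Suppose that (i) fails. Then $\sum_n\Prob(\psi(Z_n)>Mn)=\infty$ for every $M$, so $\limsup_n\psi(Z_n)/n=\infty$ almost surely by the second Borel--Cantelli lemma. By Theorem \ref{thm:nec}, almost surely the posterior of $\Omega$ concentrates at zero along a subsequence. Choose $t$ with $\Prob(\Delta_1=1,Z_1\leq t)>0$. Under $\theta$ this event has probability at most $\Omega t$, so
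\[
D_n(\theta)\geq\Prob(\Delta_1=1,Z_1\leq t)-\Omega t .
\]
Without censoring, the rectangle $[0,t]\times[0,1]^d$ gives the same bound for $d_n$. Thus consistency fails.
\end{proof}

Letting $t$ be large in the last step shows that the failure is as bad as possible. For uncensored data with $\E\psi(T)=\infty$, almost surely $\limsup_n\Pi_n(d_n>1-\epsilon)=1$ for every $\epsilon>0$.

\section{Discussion}
With the squared exponential kernel and a Gamma multiplier, the finite mean assumed in \cite{FT} is exactly the right condition, and it gives consistency in total variation at every continuous $\eta^*$. Slowly decaying kernels tolerate heavier tails, by the amount that $\psi$ specifies. A comparison of Theorems \ref{thm:suff}(c) and \ref{thm:nec} locates the cause of inconsistency for polynomial tails. The Gaussian process can accommodate a few very long lifetimes, but the posterior finds it cheaper to explain them by lowering $\Omega$, which lowers the hazard at all times.

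Some questions are left open. For general designs our moment condition is only shown to be sufficient. We do not know whether the polynomial moment in case (c) can be removed. Theorem \ref{thm:main} concerns almost sure consistency, and the condition for consistency in probability may be slightly weaker. Finally, as in \cite{FT}, the kernels are fixed and we do not study rates of contraction.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
This is F\"ollmer's construction \cite{Fol,Leh}. Let $(e_m)$ be an orthonormal basis of $\HH$. Let $(B_m)$ be independent Brownian motions on $[0,1]$ under a measure $P$, with filtration $(\mathcal F_s)$. Then $\eta=\sum_mB_m(1)e_m$ has law $\Gamma$. Put $F=e^{-\omega A(\eta)}/G(\omega)$. Under the measure $F\,dP$, whose expectation we again write as $E_\omega$, the law of $\eta$ is $\rho_\omega$.

The variable $F$ is bounded above and away from zero, and it has the bounded gradient $-Fb$. By the Clark--Ocone formula and Bayes' rule, the martingale $F_s=E_P[F|\mathcal F_s]$ satisfies
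\[
dF_s=-F_s\sum_m\big\langle e_m,E_\omega[b|\mathcal F_s]\big\rangle\,dB_m(s).
\]
By Girsanov's theorem, the processes $B_m(s)+\int_0^s\langle e_m,E_\omega[b|\mathcal F_r]\rangle\,dr$ are independent Brownian motions under $F\,dP$. Therefore $\zeta=\eta+\bar b$ has law $\Gamma$, where
\[
\bar b=\int_0^1E_\omega[b|\mathcal F_s]\,ds .
\]
Clearly $E_\omega\bar b=E_\omega b$. By Jensen's inequality, $E_\omega|\langle h,\eta\rangle|\leq\|h\|_\HH+E_\omega|\langle h,b\rangle|$, and \eqref{eq:grad} gives \eqref{eq:PW}.

The remaining properties define a closed convex subset of $\HH$, so it is enough to check them for $b$. The bounds on $b_j$ are immediate. For $s\geq R$, the function $t\mapsto\kappa_j(s-t)$ is non-decreasing and convex on $[0,R/2]$, and hence so is $b_j$. Since $\mu$ has density at most $\oo n$, for $0\leq t\leq t'\leq R/2$ we have
\[
b_j(t')-b_j(t)\leq\oo n\int_R^\infty\big(\kappa_j(s-t')-\kappa_j(s-t)\big)ds=\oo n\int_{R-t'}^{R-t}\kappa_j\leq\oo n\,\kappa_j(R/2)(t'-t).\qedhere
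\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Write $Y=Y_x(t;\eta)$ and $k=k^{x,t}$. The variance $v=\|k\|_\HH^2$ lies between $\kappa_0(0)$ and $\sum_j\kappa_j(0)$.

\emph{Part (i).} Under $\Gamma$, the process $\eta-Yk/v$ is independent of $Y$. The kernels and covariates are non-negative, so $A$ is non-decreasing in the direction $k$. Thus, under $\rho_\omega$, the density of $Y$ is the $N(0,v)$ density times a non-increasing function. It follows that $\rho_\omega(Y>0)\leq C\rho_\omega(-1\leq Y\leq0)\leq CE_\omega\sigma'(Y)$. Since $\sigma\leq2\sigma'$ on $(-\infty,0]$, part (i) follows.

\emph{A basic inequality.} Apply (G1) with $h=k$ and $F=\sigma'(Y)e^{-\omega A}$. This gives
\[
E_\omega[\sigma'(Y)\,Y_x(t;b)]=E_\omega[v\sigma''(Y)-Y\sigma'(Y)].
\]
We have $|\sigma''|\leq\sigma'\leq1/4$ and $\sigma'(y)\leq e^{-|y|}$. So the right side is at most $CE_\omega[\sigma'(Y)\log(1/\sigma'(Y))]$. Since $y\log(1/y)\leq y\log M+1/M$ for all $y,M>0$, we obtain
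\begin{equation}\label{eq:palm}
E_\omega\big[\sigma'(Y_x(t;\eta))\,Y_x(t;b)\big]\leq C\log M\;E_\omega\sigma'(Y_x(t;\eta))+C/M\qquad(M\geq1).
\end{equation}

\emph{Part (ii).} For a finite positive measure $m$ on $\R$ without atoms,
\begin{equation}\label{eq:iter}
(\kappa_j*m)(t)^2\leq4\int\kappa_j(t-s)\,(\kappa_j*m)(s)\,m(ds).
\end{equation}
Iterated inequalities of this type are known in potential theory (see \cite{GV}), and this one has a short proof. Let $m_+$ be the restriction of $m$ to $[t,\infty)$. If $t\leq s\leq s'$, then $\kappa_j(t-s')\leq\kappa_j(s-s')$. Hence
\[
(\kappa_j*m_+)(t)^2=2\iint_{t\leq s\leq s'}\kappa_j(t-s)\kappa_j(t-s')\,m(ds')m(ds)\leq2\int\kappa_j(t-s)(\kappa_j*m)(s)\,m_+(ds).
\]
The same holds to the left of $t$, and $(y+y')^2\leq2y^2+2y'^2$ gives \eqref{eq:iter}.

Take $m=\sum_{i\in J}X_{ij}\mu_i$. As $X_{ij}b_j(s)\leq Y_{X_i}(s;b)$, we get
\[
b_j(t)^2\leq4\sum_{i\in J}\int\kappa_j(t-s)\,Y_{X_i}(s;b)\,\mu_i(ds).
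\]
Take expectations and use \eqref{eq:palm} with $M=e+\sum_{i\in J}Z_i$. Then
\begin{equation}\label{eq:self}
E_\omega b_j(t)^2\leq C\log M\;E_\omega(\kappa_j*\mu)(t)+C .
\end{equation}
Since $\kappa_0*\mu=b_0$, the case $j=0$ gives $E_\omega b_0(t)\leq C\log M$ for all $t$. Since $\kappa_0\geq\kappa_0(0)/2$ near the origin, this implies $E_\omega\mu([t,t+1])\leq C\log M$. Consequently $E_\omega(\kappa_j*\mu)\leq C\log M$, both when $\kappa_j\leq C\kappa_0$ and when $\kappa_j$ is integrable and monotone. Now \eqref{eq:self} proves (ii).

\emph{Part (iii).} Fix $i\in J$ and let $\|\mu_i\|$ be the total mass of $\mu_i$. For $r>0$, divide $[0,Z_i]$ into $\lceil Z_i/r\rceil$ intervals of length at most $r$. The Cauchy--Schwarz inequality gives
\[
(\mu_i\otimes\mu_i)\{|s-s'|\leq r\}\geq\|\mu_i\|^2\,\frac{r\wedge Z_i}{2Z_i}.
\]
Integrate against $-d\kappa_0(r)$. By (K), and since $Z_i\geq1$, we have $K(Z_i)\leq C\int_0^{Z_i}\kappa_0$. Therefore
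\[
\int Y_{X_i}(t;b)\,\mu_i(dt)\geq\iint\kappa_0(s-s')\,\mu_i(ds)\mu_i(ds')\geq\frac{\|\mu_i\|^2}{2Z_i}\int_0^{Z_i}\kappa_0\geq\frac{\|\mu_i\|^2K(Z_i)}{CZ_i}.
\]
By \eqref{eq:palm} with $M=K(Z_i)$, the left side has expectation at most $C\log K(Z_i)\,E_\omega\|\mu_i\|+CZ_i/K(Z_i)$. So $y=E_\omega\|\mu_i\|\,K(Z_i)/Z_i$ satisfies $y^2\leq C(y\log K(Z_i)+1)$. This gives $E_\omega\|\mu_i\|\leq C\psi(Z_i)$. By part (i),
\[
-\omega\frac{d}{d\omega}\log G(\omega)=\omega E_\omega A\leq C\sum_{i\in J}E_\omega\|\mu_i\|\leq V_n .
\]
Dividing by $\omega$ and integrating up to $\oo$ proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:den}]
Constants $C$ do not depend on $\delta$, while the constants in $O(\cdot)$ may. All bounds are uniform in $\Omega\in O_\delta$ and hold eventually.

\emph{Step 1: a target function.} Let $\ell(t)=\log(e+t)$. Let $g(t)=e+t$ in case (a), and $g=\ell$ otherwise. Choose $\tau\geq1/\delta$ with $\E[g(\bar Z)\one\{\bar Z>\tau\}]\leq\delta$. Then choose $r\in(0,\delta]$ with $r(|\eta^*(\tau)|+\ell(\tau+1))\leq\delta$. Define a continuous function $u$ by
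\[
u=\eta^*\ \text{ on }[0,\tau],\qquad u=(-3\ell,0,\ldots,0)\ \text{ on }[\tau+r,\infty),
\]
with linear interpolation in between. The true lifetime densities are bounded by $\Omega^*$, so at most $2\Omega^*rn$ uncensored times lie in $(\tau,\tau+r]$. Together with \eqref{eq:slln}, this gives
\begin{equation}\label{eq:tails}
N(\tau)\leq\sum_{Z_i>\tau}g(Z_i)\leq2\delta n,\qquad\sum_{Z_i>\tau}\Delta_i|u(Z_i)|\leq C\delta n .
\end{equation}

If $\zeta\sim\Gamma$, then $\sup_{[m,m+1]}|\zeta|=O(\sqrt{\log m})$ almost surely, by stationarity, Fernique's theorem and Borel--Cantelli. So $\zeta/\ell$ is a centred Gaussian element of the space of continuous functions vanishing at infinity. By (G2), the set
\[
\mathcal Z=\{\zeta:\ |\zeta(t)|\leq\delta\,\ell(t)/\ell(\tau)\text{ for all }t\geq0\}
\]
has positive probability. It does not depend on $n$.

\emph{Step 2: a likelihood bound.} We claim that whenever $\|\eta-\eta^*\|_\tau\leq3\delta$,
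\begin{equation}\label{eq:lik}
\log\frac{L_n(\Omega,\eta)}{L_n^*}\geq-C\delta n-\sum_{Z_i>\tau}\Delta_i|\eta(Z_i)|-\oo\sum_{Z_i>\tau}\int_\tau^{Z_i\wedge R}\sigma(Y_{X_i}(t))\,dt-\Omega A(\eta).
\end{equation}
The function $\log\sigma$ is $1$-Lipschitz, so the log-hazards of $\theta$ and $\theta^*$ differ by at most $4\delta$ on $[0,\tau]$. The variables $\Lambda_{X_i}(Z_i,\theta^*)$ are independent and dominated by standard exponentials, so their sum is at most $2n$. Therefore
\[
\sum_i\log p_i^\tau(\theta)\geq\sum_i\log p_i^\tau(\theta^*)-C\delta n\geq\log L_n^*-N(\tau)\log(1\vee\Omega^*)-\Omega^*\tau|J|-C\delta n .
\]
By \eqref{eq:data} and \eqref{eq:tails}, this is at least $\log L_n^*-C\delta n$. For the part of the likelihood after time $\tau$, use $\log\lambda_x(t,\theta)\geq\log(\Omega/2)-|\eta(t)|$ and split the cumulative hazard at $R$. This proves \eqref{eq:lik}.

\emph{Step 3: approximation under (F).} Let $\varphi$ be a real Schwartz function with integral one and compactly supported Fourier transform. Let $v:\R^+\to\R^{d+1}$ be continuous with compact support. Extend it evenly to $\R$ and put $h=\varphi*v$. The squared $\HH_j$-norm of $h_j$ is at most a constant times $\int|\hat h_j|^2/f_j$, where $f_j$ is the spectral density. So $h\in\HH$ by (F), and
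\begin{equation}\label{eq:smooth}
\|h\|_\HH\leq C_\varphi\|v\|_{L^2},\qquad\sup|h|\leq C_\varphi\sup|v|,\qquad\sum_{m\geq0}\sup_{[m,m+1]}|h|\leq C_\varphi\|v\|_{L^1}.
\end{equation}
For any uniformly equicontinuous family of such $v$, one sufficiently concentrated dilate of $\varphi$ gives $\sup|h-v|\leq\delta$ for the whole family. Below, $\chi$ is the function equal to $1$ on $[0,1]$, equal to $0$ on $[2,\infty)$, and linear in between.

\emph{Step 4: case (a).} There is $h\in\HH$, independent of $n$, with $\|h-\eta^*\|_\tau\leq\delta$ and $\sum_{Z_i>\tau}\Delta_i|h(Z_i)|\leq C\delta n$. Under (F), apply Step 3 to $v(t)=u(t)\chi(t/\tau)$ and use \eqref{eq:tails}. Under (W), choose $h$ with $|h(t)-\eta^*(t)|\leq\delta(1+t)/(1+\tau)$. Elements of $\HH$ are bounded, so (W) implies $|\eta^*(t)|\leq C(1+t)$. Hence $|h|\leq Cg$, and \eqref{eq:tails} applies again.

For $\eta\in h+\mathcal Z$, the right side of \eqref{eq:lik} is at least $-C\delta n$, by \eqref{eq:tails} and $\sigma\leq1$. By (G3), $\Gamma(h+\mathcal Z)>0$. This proves the lemma in case (a).

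\emph{Step 5: cases (b) and (c), the cost of shifting.} We shall cancel the drift at early times by one of a small number of shifts. Let $\mathcal N_n$ be the set of $a\in[0,\log^2n]^{d+1}$ whose coordinates are multiples of $\delta/(2d+2)$. Its size is at most a power of $\log n$. For $a\in\mathcal N_n$ put
\[
v_a(t)=u(t)\chi(t/R)+a\,\chi(t/n^{1/4}).
\]
These functions are uniformly equicontinuous over all $n$ and $a$. They are $O(\log^2n)$ and supported in $[0,2R]$. Step 3 gives $h_a\in\HH$ with $\sup|h_a-v_a|\leq\delta$, $\sup|h_a|=O(\log^2n)$, and
\[
\|h_a\|_\HH^2+\sum_m\sup_{[m,m+1]}|h_a|=O(R\log^4n).
\]
Work with the coupling $\eta=\zeta-\bar b$ of Lemma \ref{lem:coupling} for $\omega=\Omega$, and define
\[
\mathcal E_a=\tfrac12\|h_a\|_\HH^2+|\langle h_a,\eta\rangle|+\Omega\big(A(\eta+h_a)-A(\eta)\big)^++\sum_{Z_i>n^{1/4}}|\eta(Z_i)+h_a(Z_i)| .
\]
By Lemma \ref{lem:pot}(ii) and \eqref{eq:data}, $E_\Omega\int|h_a|\,d\mu=O(R\log^5n)$. With \eqref{eq:PW}, this bounds the mean of the second term.

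For $t\geq R$ the coordinates of $v_a$ are non-positive, so $Y_x(t;h_a)\leq\delta$. Since $\sigma(y+s)\leq e^{s^+}\sigma(y)$, it follows that
\[
\sigma(Y_x(t;\eta+h_a))-\sigma(Y_x(t;\eta))\leq2|h_a(t)|\,\sigma(Y_x(t;\eta))\qquad(t\geq R).
\]
By Lemma \ref{lem:pot}(i), the third term has mean at most $CE_\Omega\int|h_a|\,d\mu$.

Finally, $E_\Omega|\eta(t)|\leq C+E_\Omega|b(t)|=O(\log n)$ uniformly in $t$. By \eqref{eq:data}, the fourth term has mean $O(n^{1-\alpha/5}\log^2n)$.

As $R=\sqrt n$, we conclude that $\sum_aE_\Omega\mathcal E_a=o(n)$. Also $E_\Omega|\bar b(R/2)|=O(\log n)$. By Markov's inequality, the event
\[
H=\{\zeta\in\mathcal Z\}\cap\{|\bar b(R/2)|\leq\log^2n\}\cap\{\max_a\mathcal E_a\leq\delta n\}
\]
has probability at least $\Gamma(\mathcal Z)/2$ for large $n$.

\emph{Step 6: cases (b) and (c), conclusion.} On $H$, choose $a\in\mathcal N_n$ by rounding down the coordinates of $\bar b(0)$, so that $|\bar b(0)-a|\leq\delta/2$. Each $\bar b_j$ is non-negative, non-decreasing and convex on $[0,R/2]$. Thus $|\bar b(t)-\bar b(0)|\leq(2t/R)\log^2n\leq\delta/2$ for $t\leq n^{1/4}$. Hence $\eta'=\eta+h_a$ satisfies
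\[
|\eta'(t)-u(t)|\leq|\zeta(t)|+2\delta\qquad(t\leq n^{1/4}).
\]
In particular $\|\eta'-\eta^*\|_\tau\leq3\delta$. By \eqref{eq:tails} and the bound on $\mathcal E_a$, we also have $\sum_{Z_i>\tau}\Delta_i|\eta'(Z_i)|\leq C\delta n$.

Next, $a_j\chi(t/n^{1/4})\leq\bar b_j(t)$ for all $t$ and $j$. So for $\tau+r\leq t\leq R$,
\[
Y_x(t;\eta')\leq|\zeta(t)|-3\ell(t)+\delta\leq1-2\ell(t).
\]
As $\sigma(y)\leq e^y$, this gives $\int_\tau^R\sigma(Y_x(t;\eta'))\,dt\leq r+e/\tau\leq C\delta$. Applying \eqref{eq:lik} to $\eta'$, we find that on $H$ at least one of the variables
\[
\Xi_a=L_n(\Omega,\eta+h_a)\exp\big(\Omega A(\eta)-\langle h_a,\eta\rangle-\tfrac12\|h_a\|_\HH^2\big),\qquad a\in\mathcal N_n,
\]
is at least $e^{-C\delta n}L_n^*$. For each fixed $a$, (G1) says that $\int L_n(\Omega,\eta)\,d\Gamma=G(\Omega)E_\Omega\Xi_a$. Averaging over $a$ yields
\[
\int L_n(\Omega,\eta)\,d\Gamma\geq\frac{\Gamma(\mathcal Z)}{2|\mathcal N_n|}\,e^{-C\delta n}L_n^*\,G(\Omega),
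\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:num}]
We may assume that $\nu([\uo,\infty))>0$. Choose $\tau>0$ with $\Prob(\bar Z>\tau)\leq\epsilon/8$, and define $\delta$ by $14\delta=\epsilon^2/64$.

\emph{Step 1: a sieve for all the tilted priors.} In case (a) let $\mathcal L_n=\{0\}$. Otherwise let $\mathcal L_n$ consist of the functions on $[0,\tau]$ whose coordinates are bounded by $n^{3/\alpha}$ and have Lipschitz constant at most $\oo n\max_j\kappa_j(R/2)$. Let
\[
\mathcal S_n=\{\eta:\ \|\eta-h-f\|_\tau\leq\delta\text{ for some }h\in2\sqrt n\,\mathbb{B},\ f\in\mathcal L_n\}.
\]
This set is deterministic. By Lemma \ref{lem:coupling}, (G2) and (G3), for all $n$ above a deterministic threshold,
\begin{equation}\label{eq:sieve}
\rho_\omega(\mathcal S_n^c)\leq e^{-n}\qquad\text{whenever }\omega\leq\oo\text{ and }\sum_{i\in J}Z_i\leq n^{2/\alpha}.
\end{equation}
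The Lipschitz constant above is $o(n)$, so $\mathcal L_n$ has a $\delta$-net of size $e^{o(n)}$ for $\|\cdot\|_\tau$. The same is true of $2\sqrt n\,\mathbb{B}$. To see this, let $h_1,\ldots,h_m$ be points of it at mutual distances above $\delta$, and let $s>0$. The balls of radius $s\delta/2$ around the points $sh_i$ are disjoint. By (G3), $me^{-2s^2n}\Gamma(\|\eta\|_\tau\leq s\delta/2)\leq1$, and $s$ is arbitrary. Thus $\mathcal S_n$ is covered by $e^{o(n)}$ balls of radius $3\delta$.

\emph{Step 2: a uniform bound on the sieve.} Let $\Omega_n=\exp(n^{5/\alpha})$ and
\[
\Theta_n=\{\theta:\ D_n(\theta)>\epsilon,\ \uo\leq\Omega\leq\Omega_n,\ \eta\in\mathcal S_n\}.
\]
Divide the range of $\log\Omega$ into intervals of length $\delta$. Then $\Theta_n$ splits into $e^{o(n)}$ cells, within each of which log-hazards differ by at most $7\delta$ on $[0,\tau]\times[0,1]^d$. In each cell choose $\theta'=(\Omega',\eta')$, and put $\theta''=(e^{-7\delta}\Omega',\eta')$. For $\theta$ in the cell,
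\[
p_i^\tau(\theta)\leq e^{14\delta}p_i^\tau(\theta''),\qquad\text{and also}\qquad p_i^\tau(\theta'')\geq e^{-7\delta}p_i^\tau(\theta').
\]
Let $D_n^\tau$ be the loss for data censored at $\tau$. Then $D_n\leq D_n^\tau+2\Prob(\bar Z>\tau)$. The second inequality above gives $D_n^\tau(\theta'')\geq D_n^\tau(\theta')-14\delta\geq\epsilon/2$. Probability densities satisfy $\int\sqrt{pq}\leq\exp(-\|p-q\|_1^2/8)$, so
\[
\E\prod_{i\leq n}\big(p_i^\tau(\theta'')/p_i^\tau(\theta^*)\big)^{1/2}\leq e^{-n\epsilon^2/32}.
\]
By Markov's inequality, $\prod_ip_i^\tau(\theta'')/p_i^\tau(\theta^*)$ exceeds $e^{-n\epsilon^2/32}$ with probability at most $e^{-n\epsilon^2/64}$. A union bound over the cells and Borel--Cantelli show that, eventually,
\begin{equation}\label{eq:unif}
\sup_{\theta\in\Theta_n}\prod_{i\leq n}\frac{p_i^\tau(\theta)}{p_i^\tau(\theta^*)}\leq e^{14\delta n-n\epsilon^2/32}=e^{-n\epsilon^2/64}.
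\end{equation}

\emph{Step 3: very large multipliers.} If $\eta\in\mathcal S_n$ and $\Omega>\Omega_n$, then for large $n$ we have $\|\eta\|_\tau\leq n^{4/\alpha}$, and so $\lambda_x\geq\Omega^{1/2}$ on $[0,\tau]$. Hence, eventually,
\[
L_n(\theta)\leq\Omega^ne^{-\Omega^{1/2}(Z_1\wedge\tau)}e^{-\oo A(\eta)}\leq e^{-n^2}e^{-\oo A(\eta)}.
\]
By \eqref{eq:data}, these parameters contribute at most $e^{Cn-n^2}L_n^*\mathcal G_n$ to the integral.

\emph{Step 4: the remaining parameters.} Put
\[
r_i(\theta)=\frac{p_i(\theta)/p_i^\tau(\theta)}{p_i(\theta^*)/p_i^\tau(\theta^*)},\qquad
W_I(\theta)=e^{-n\epsilon^2/64}\prod_{i\notin I}r_i(\theta)+\one\{\eta\notin\mathcal S_n\}\prod_{i\notin I}\frac{p_i(\theta)}{p_i(\theta^*)}
\]
for $I\subseteq\{1,\ldots,n\}$. As $r_i$ is a ratio of conditional densities, $\E r_i(\theta)\leq1$. For $i\in J$ and $R>\tau$, both $p_i^\tau(\theta)$ and $p_i^\tau(\theta^*)$ are at most one, and
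\[
p_i(\theta)\leq p_i^\tau(\theta)\,(1\vee\Omega)\exp\Big(-\Omega\int_R^{Z_i}\sigma(Y_{X_i}(t))\,dt\Big).
\]
With \eqref{eq:unif}, this shows that eventually, whenever $\theta\in\Theta_n$ or $\eta\notin\mathcal S_n$,
\begin{equation}\label{eq:factor}
L_n(\theta)\leq L_n^*\,W_J(\theta)\,(1\vee\Omega)^{|J|}e^{-(\Omega\wedge\oo)A(\eta)}.
\end{equation}
Let $\widetilde\Pi_J$ be the probability measure proportional to $\one\{\Omega\geq\uo\}(1\vee\Omega)^{|J|}e^{-(\Omega\wedge\oo)A}\,d\Pi$. Its normalizing constant is at most
\[
(1\vee\oo)^{|J|}\mathcal G_n+G(\oo)\int(1\vee\Omega)^{|J|}d\nu\leq e^{o(n)}\mathcal G_n .
\]
Here we used $G(\oo)\nu([\uo,\infty))\leq\mathcal G_n$ and $|J|\log n=o(n)$. We also used $\int(1\vee\Omega)^{m}d\nu\leq C^{m+1}m!$, which follows from the exponential moment and is needed only for $m=0$ in case (a).

It remains to bound $\int W_J\,d\widetilde\Pi_J$. Fix a deterministic set $I$, and let $H_I$ be the event that $Z_i>R$ for all $i\in I$ and $\sum_{i\in I}Z_i\leq n^{2/\alpha}$. On $H_I$, define $\widetilde\Pi_I$ as above with $I$ in place of $J$, including in the definition of $A$. Lemma \ref{lem:coupling} and \eqref{eq:sieve} apply unchanged to $I$, so $\widetilde\Pi_I(\eta\notin\mathcal S_n)\leq e^{-n}$. Both $H_I$ and $\widetilde\Pi_I$ depend only on the individuals in $I$, while $W_I$ depends only on the others. By independence and Fubini's theorem,
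\[
\E\Big[\one_{H_I}\int W_I\,d\widetilde\Pi_I\Big]\leq e^{-n\epsilon^2/64}+e^{-n}.
\]
There are $e^{o(n)}$ sets $I$ with $|I|\leq n^{1-\alpha/5}$. By \eqref{eq:data}, eventually $J$ is one of them and $H_J$ occurs. Summing over $I$, and using Markov's inequality and Borel--Cantelli, we get $\int W_J\,d\widetilde\Pi_J\leq e^{-n\epsilon^2/128}$ eventually. By \eqref{eq:factor}, the parameters of this step contribute at most $e^{-n\epsilon^2/128+o(n)}L_n^*\mathcal G_n$. Adding the contribution of Step 3 finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Fix the data, and write $\Pi_n[\cdot]$ for posterior expectation. Let $S=\sum_{m\leq n}\Lambda_{X_m}(Z_m,\theta)$. Given $\eta$, the variable $S$ is a positive multiple of $\Omega$. Its conditional posterior density is therefore the Gamma$(\beta+\sum_m\Delta_m,1)$ density times a non-increasing function. Hence
\begin{equation}\label{eq:S}
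\Pi_n[S]\leq n+\beta .
\end{equation}
Choose $i$ that maximizes $\psi(Z_i)$, and write $z=Z_i$, $x=X_i$ and $K=K(z)$. Apply (G1) to $F=\tanh(Y_x(t))L_n(\Omega,\eta)$ and $h=k^{x,t}$, for fixed $\Omega$. Using $|y|\leq1+y\tanh y$ and then integrating over $\Omega$, we obtain
\begin{equation}\label{eq:ibp}
\Pi_n\big[|Y_x(t)|\big]\leq C+\Pi_n\big[|\partial_{k^{x,t}}\log L_n|\big].
\end{equation}
Let $\bar\kappa=\sum_j|\kappa_j|$. Since $0\leq\sigma'\leq\sigma$,
\[
|\partial_{k^{x,t}}\log L_n|\leq\sum_{m\leq n}\Big(\bar\kappa(Z_m-t)+\int_0^{Z_m}\bar\kappa(s-t)\lambda_{X_m}(s,\theta)\,ds\Big).
\]
The assumption on the kernels gives $\sup_s\int_0^z\bar\kappa(s-t)\,dt\leq CK$. Put $\bar Y=z^{-1}\int_0^z|Y_x(t)|\,dt$ and $\varepsilon=n/\psi(z)$. Averaging \eqref{eq:ibp} over $t\in[0,z]$ and using \eqref{eq:S}, we get
\begin{equation}\label{eq:Ybar}
\Pi_n[\bar Y]\leq C(1+nK/z)=C(1+\varepsilon\log K).
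\end{equation}
On the other hand, $\sigma(y)\geq e^{-|y|}/2$, so Jensen's inequality gives
\[
S\geq\Lambda_x(z,\theta)\geq\tfrac12\,\Omega z\,e^{-\bar Y}.
\]
Let $M>2$. By \eqref{eq:S}, \eqref{eq:Ybar} and Markov's inequality, with posterior probability at least $1-2/M$,
\[
\Omega\leq\frac{2M(n+\beta)}{z}\,e^{CM(1+\varepsilon\log K)}\leq2M(1+\beta)e^{CM}\,\varepsilon\,K^{CM\varepsilon-1}\log K .
\]
By hypothesis $\varepsilon\to0$. Once $CM\varepsilon\leq1/2$ we have $K^{CM\varepsilon-1}\log K\leq1$, so the right side tends to zero. As $M$ is arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSW}
A. Barron, M. J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. {\em Annals of Statistics}, 27:536--561, 1999.

\bibitem{Bog}
V. I. Bogachev. {\em Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{CP}
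I. Castillo and S. van der Pas. Multiscale Bayesian survival analysis. {\em Annals of Statistics}, 49, 2021. arXiv:2005.02889.

\bibitem{DPP}
P. De Blasi, G. Peccati and I. Pr\"unster. Asymptotics for posterior hazards. {\em Annals of Statistics}, 37:1906--1945, 2009.

\bibitem{DM}
A. Dembo and S. Mukherjee. Persistence of Gaussian processes: non-summable correlations. {\em Probability Theory and Related Fields}, 169, 2017. arXiv:1508.06659.

\bibitem{FFM}
N. Feldheim, O. Feldheim and S. Muirhead. Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587, 2026.

\bibitem{FRT}
T. Fern\'andez, N. Rivera and Y. W. Teh. Gaussian processes for survival analysis. In {\em Advances in Neural Information Processing Systems}, 2016. arXiv:1611.00817.

\bibitem{FT}
T. Fern\'andez and Y. W. Teh. Posterior consistency for a non-parametric survival model under a Gaussian process prior. arXiv:1611.02335, 2016.

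\bibitem{Fol}
H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In {\em Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer, 1985.

\bibitem{GV}
A. Grigor'yan and I. Verbitsky. Pointwise estimates of solutions to nonlinear equations for nonlocal operators. {\em Annali della Scuola Normale Superiore di Pisa}, 20, 2020.

\bibitem{KZ}
A. Kirichenko and H. van Zanten. Optimality of Poisson processes intensity learning with Gaussian processes. {\em Journal of Machine Learning Research}, 16, 2015. arXiv:1409.5103.

\bibitem{Leh}
J. Lehec. Representation formula for the entropy and functional inequalities. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013. arXiv:1006.3028.

\bibitem{PGM}
R. D. Payne, N. Guha and B. K. Mallick. A Bayesian survival tree partition model using latent Gaussian processes. arXiv:2207.03242, 2022.

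\bibitem{Sch}
L. Schwartz. On Bayes procedures. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem{VZrates}
A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. {\em Annals of Statistics}, 36:1435--1463, 2008.

\bibitem{VZrkhs}
A. W. van der Vaart and J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. In {\em Pushing the Limits of Contemporary Statistics}, pages 200--222. Institute of Mathematical Statistics, 2008.

\end{thebibliography}
\end{document}
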